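\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{Order from Slow Learning in the Local Minority Game on Expander Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When selfish individuals compete only with their neighbours, all of them can be in the minority at once. Simulations of the Local Minority Game suggest that learning players find such a state by themselves. We prove this for the full stochastic dynamics, with real local histories, random anticorrelated strategies and zero initial scores, on the following networks. Each site of a fixed regular bipartite graph hosts $n$ players, adjacent sites are linked by sparse expanders, and each player has a large number $D$ of neighbours, which need not grow with $n$. The temperature lies between a power of $n$ and $\exp(n^{1/4})$, so learning is slow. For random links and memory $M\le(1/4-\varepsilon)\log_2D$, with probability tending to one as $n\to\infty$, every player eventually wins every round. For random links with $D\gg\log^2n$ we also show that coin tossing loses its stability sharply at $2^M=D$. For the square lattice with one player per site we prove a weaker result: at every positive temperature and every memory, a positive density of players never lose.
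\end{abstract}
\end{frontmatter}

How selfish individuals come to share a scarce resource, with nobody to coordinate them, is a question that statistical physics has taken over from economics and ecology. Its standard model is the minority game (MG) of Challet and Zhang~\cite{cz}, a binary version of Arthur's bar problem~\cite{arthur}. At each round everybody picks one of two actions, and the less popular one wins. A player decides by looking up the last $M$ winning actions in one of a few random tables, preferring the tables that would have done well so far. The stationary state has been computed with spin glass methods~\cite{cmz}, usually after replacing the true history by a random one~\cite{cavagna}, a step that is not always harmless~\cite{cm}. However well the players learn, fewer than half of them win.

Moelbert and De Los Rios~\cite{lmg} removed this ceiling. In their local minority game (LMG) a player competes only within his own neighbourhood and remembers only what happened there (see~\cite{kal} for another local variant). On a bipartite lattice a checkerboard of actions then makes everybody a winner. Their simulations on the square lattice, with anticorrelated strategies, show an ordered phase in which the players freeze, each sees a single history, and the effective couplings between neighbours become $\pm1$. They described this phase by treating the couplings as annealed variables in thermal equilibrium, and obtained a critical temperature $T_c\propto2^{-M}$.

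Later work has dealt mostly with simpler rules. Burgos, Ceva and Perazzo~\cite{bcp} found antiferromagnetic patterns numerically in a game without memory, and noted that its unbiased state is unstable. Zhu and Meng~\cite{zm} studied local payoffs on hypergraphs by the replica method, with a random public signal in place of the histories. We know of no proof, on any large network, that the players of the LMG are likely to reach the state in which they all win. The difficulty is that the couplings depend on the histories, which depend in turn on the strategies being learned, so there is no fixed energy to descend.

Here we give such a proof for slow learning and short memory, on bipartite networks of large degree built from expanders. On these networks order appears at arbitrarily high temperatures, and the quantity that decides whether it starts to grow is $2^M/D$, where $D$ is the number of neighbours.

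The rules are those of~\cite{lmg}. The players occupy the vertices of a graph of even degree $D$, and $j\sim i$ means that $j$ is a neighbour of $i$. At round $t=0,1,\dots$ player $i$ takes an action $a_i(t)=\pm1$ and observes $A_i=a_i+\sum_{j\sim i}a_j$. He wins if $a_i=-\sgn A_i$. His history $\mu_i(t)$ lists the last $M$ values of $-\sgn A_i$, the most recent first, and the initial histories are arbitrary. He owns a table $\xi_i$ that assigns a sign to each of the $P=2^M$ histories. All entries of all tables are independent and unbiased. His two anticorrelated strategies are $\xi_i$ and $-\xi_i$. A strategy earns $-A_i$ times the action it prescribed, and is chosen with probability proportional to $\exp(\beta\times\text{score})$, where $\beta=1/T$. If $y_i$ is $\beta$ times the score of $\xi_i$, then $y_i(0)=0$ and
\begin{equation}
a_i(t)=s_i(t)\,\xi_i(\mu_i(t)),\qquad y_i(t+1)=y_i(t)-\beta\,\xi_i(\mu_i(t))A_i(t).
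\end{equation}
Given the past, the signs $s_i(t)$ are independent, with means $m_i(t)=\tanh y_i(t)$. As in the MG~\cite{mc}, $\beta$ is also the learning rate.

To build the network, fix a finite connected bipartite graph $\Gamma$ that is regular of degree $k\ge1$. Examples are a periodic square lattice of even side, and a single edge. Put $n$ players on each site of $\Gamma$, making $N=n|\Gamma|$ in all. Join the players of any two adjacent sites $x\sim x'$ by a simple $\Delta$-regular bipartite graph, so that $D=k\Delta$. Let $G_{xx'}$ be its $n\times n$ matrix of links, and let $\lambda\ge\sqrt\Delta$ be a number such that, in operator norm,
\begin{equation}
\big\|G_{xx'}-(\Delta/n)\mathbf{1}\mathbf{1}^{\top}\big\|\le\lambda\qquad\text{for all }x\sim x'.
\label{exp}
\end{equation}
For uniformly random links one can take $\lambda=O(\sqrt\Delta)$ with probability tending to one, both for fixed $\Delta$~\cite{bdh} and for $\Delta=O(n^{2/3})$~\cite{zhu}. We let $n\to\infty$ with
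\begin{equation}
\Delta^8\le n,\qquad 1\le M\le n,\qquad n^K\le T\le\exp(n^{1/4}),
\label{reg}
\end{equation}
where $K=K(\Gamma)$ is a sufficiently large constant. Both $\Delta$ and $M$ may be fixed or vary with $n$. We write ``whp'' for ``with probability tending to one'', over the tables and the choices of the players. A \emph{checkerboard} prescribes $+1$ on one sublattice of $\Gamma$ and $-1$ on the other.

\begin{thm}\label{order}
There is a constant $C_0$, depending only on $k$, with the following property. Assume (\ref{exp}), (\ref{reg}) and
\begin{equation}
C_0\,M4^M\le\Delta/\lambda .
\label{hyp}
\end{equation}
Then whp one of the two checkerboards is played by at least $90\%$ of the players of each site in every round between $T\log T$ and $T^2$, and by all the players in every round after $T^2$. In particular, from then on everybody wins forever.
\end{thm}

\begin{thm}\label{onset}
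Assume (\ref{exp}), (\ref{reg}) and $\lambda\log n/\Delta\to0$, and fix $\varepsilon>0$. Let $\tau$ be the first round at which $\max_i|m_i|>T^{-1/3}$.

(a) If $2^M\ge(1+\varepsilon)D$, then whp $\tau>\exp(T^{1/6})$.

(b) If $2^M\le(1-\varepsilon)D$, then whp $\tau=O(T\log T)$.
\end{thm}

Before $\tau$ every action is a fair coin up to a bias $T^{-1/3}$, and every player is more likely to lose than to win. For random links with $D\gg\log^2n$, the game therefore passes from perfect coordination to coin tossing as $M$ grows from $(1/4-\varepsilon)\log_2D$ to $\log_2D+\varepsilon$. The theorems do not cover the lattice simulated in~\cite{lmg}, which has one player per site. There we prove less.

\begin{prop}\label{square}
Let the game be played on $\mathbb{Z}^2$ with nearest neighbours and independent uniform initial histories. For every $M\ge1$ and $0<T<\infty$, almost surely a positive density of players win every round.
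\end{prop}

The proof of Theorem~\ref{order} follows the game through three stages. First the scores obey a linear equation, whose leading mode is a faint checkerboard. This bias then grows and distorts the histories. We show that throughout this second stage $y_i$ stays close to $\sum_\mu B(\mu)\xi_i(\mu)$, with weights $B$ that are common to a site and all of one sign. Multiplying by $\xi_i(\nu)$ and averaging over the site leaves $B(\nu)$, like the signal term of a Hebbian memory~\cite{hopfield}. A site thus keeps responding in the right direction while its histories change, and this positivity replaces the missing energy. In the third stage the remaining losers are removed by an expansion argument of the kind used for expander codes and majority dynamics~\cite{ss}.

We begin with a change of variables. Let $\chi_i=\pm1$ be one of the checkerboards. Replace $a_i$ by $\chi_ia_i$, $\mu_i$ by $\chi_i\mu_i$, and the table by $\mu\mapsto\chi_i\xi_i(\chi_i\mu)$. The tables are still independent and unbiased. Put
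\begin{equation}
F_i=\sum_{j\sim i}a_j-a_i,\qquad\sigma_i=\sgn F_i,\qquad f_i=\xi_i(\mu_i)F_i,\qquad v_i=m_i\,\xi_i(\mu_i).
\end{equation}
The history now lists the last $M$ symbols $\sigma_i$, and $y(t+1)=y(t)+\beta f(t)$. A player wins when $a_i=\sigma_i$, and the checkerboards have become the two constant profiles. We generate the actions from independent variables $U_i(t)$, uniform on $[-1,1]$, by setting $a_i(t)=+1$ when $U_i(t)<v_i(t)$. We write $\F_t$ for the information available before round $t$.

For a quantity $z_i$ attached to the players, let $\av{z}_x=n^{-1}\sum_{i\in x}z_i$ and $\|z\|_x=\av{z^2}_x^{1/2}$. The Euclidean norm is $|z|$, and $z_x$ is the restriction of $z$ to the site $x$. The positive constants $C,c$ depend only on $k$, and in particular not on $C_0$, while $c_\Gamma>0$ may depend on $\Gamma$. We write $X\lesssim Y$ if $|X|\le n^{A}Y$ for large $n$, with an absolute exponent $A$. Thus $N,D,M,\log T\lesssim1$. If $X\lesssim\beta^a$ for a fixed $a>0$, then $X$ is below any given power of $1/n$ once $K$ is large. We shall use this finitely many times.

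Expand $\xi_i(\mu)=\sum_{I\subset\{1,\dots,M\}}\hat\xi_i(I)\prod_{l\in I}\mu_l$, and let $\bar\xi_i=\hat\xi_i(\emptyset)$ be the mean of the table. By the inequalities of Chebyshev and Hoeffding, whp
\begin{equation}
P\|\bar\xi\|_x^2=1+O(n^{-1/4})\ \text{ for all }x,\qquad\max_{i,I}\hat\xi_i(I)^2\le C(M+\log n)/P .
\label{tab1}
\end{equation}
Under (\ref{hyp}) we have $P\le\Delta^{1/4}$, and Hoeffding's inequality also gives, whp,
\begin{equation}
\Big|\Big\langle\prod_{\mu\in\mathcal{A}}\xi(\mu)\Big\rangle_x\Big|\le1/\Delta\quad\text{for all $x$ and all nonempty sets $\mathcal{A}$ of histories.}
\label{tab2}
\end{equation}
From now on the tables are fixed and have these properties.

The instantaneous couplings are $J_{ij}(t)=\xi_i(\mu_i(t))\xi_j(\mu_j(t))$ for $i\sim j$, and zero otherwise. They give the drift $\E[f(t)|\F_t]=(J(t)-1)m(t)$. A superscript $0$ will mark quantities computed from the fair coins $a_i^0(t)=-\sgn U_i(t)$ instead of the true actions. For $t\ge M$ the symmetric matrix $\bar J=\E J^0(t)$ does not depend on $t$. Let $Q=(P/\Delta)\bar J$, and let $w_x=\bar\xi_x/|\bar\xi_x|$.

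\begin{lem}\label{blocks}
Let $\eta$ be the largest operator norm of $Q_{xx'}-w_xw_{x'}^{\top}$ over $x\sim x'$. In the setting of Theorem~\ref{order}, $\eta\le CP\lambda/\Delta$. In the setting of Theorem~\ref{onset}, $\eta\to0$ if $P\le\Delta^3$, and $\|\bar J\|\to0$ if $P>\Delta^3$.
\end{lem}

\begin{pf}
Two neighbours $i,j$ have no common neighbour. Given $a_i^0$ and $a_j^0$, the symbols $\sigma_i^0$ and $\sigma_j^0$ are therefore independent, with means $O(D^{-1/2})$. So $\rho=\E\sigma_i^0\sigma_j^0$ satisfies $|\rho|\le C/D$. The symbols are unbiased and different rounds are independent, whence
\[
\bar J_{ij}=\bar\xi_i\bar\xi_j+\sum_{I\ne\emptyset}\rho^{|I|}\hat\xi_i(I)\hat\xi_j(I).
\]
By (\ref{exp}), the first term gives the block $\Delta\|\bar\xi\|_x\|\bar\xi\|_{x'}w_xw_{x'}^{\top}$, up to an error of norm at most $\lambda\max_i\bar\xi_i^2\le\lambda$. The sum is at most $|\rho|$ in absolute value by Parseval's identity, so its block has norm at most $\Delta|\rho|\le C$. With (\ref{tab1}) this proves the first claim.

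In the setting of Theorem~\ref{onset} we have $\log n=o(\sqrt\Delta)$. Bound the sum instead by $((1+|\rho|)^M-1)\max\hat\xi^2$, and use the second half of (\ref{tab1}). For $P\le\Delta^3$ this gives $\eta\le C\lambda\log n/\Delta+o(1)$. For $P>\Delta^3$ it gives $\|\bar J\|\le CD(0.6)^M(M+\log n)\to0$. \qed
\end{pf}

\begin{lem}\label{spec}
Let $\eta\le1/10$. The largest eigenvalue $r_0$ of $Q$ satisfies $|r_0/k-1|\le2\eta$. It has a unit eigenvector $\phi$ whose amplitudes $\alpha_x=w_x\cdot\phi$ satisfy
\[
c_\Gamma\le\alpha_x\le\tfrac32\sum_{x'\sim x}\alpha_{x'},\qquad|\phi_x-\alpha_xw_x|\le2\eta\alpha_x .
\]
On the orthogonal complement of $\phi$ all eigenvalues are at most $(1-\gamma)r_0$, where $\gamma=\gamma(\Gamma)\in(0,1)$.
\end{lem}

\begin{pf}
Let $\K$ be the cone of vectors $z$ such that $|z_x-(w_x\cdot z)w_x|\le w_x\cdot z$ for all $x$. For $z\in\K$ and $\Sigma_x=\sum_{x'\sim x}w_{x'}\cdot z$ we have
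\begin{equation}
|(Qz)_x-\Sigma_xw_x|\le\sqrt2\,\eta\,\Sigma_x .
\label{cone}
\end{equation}
Thus $Q$ preserves $\K$, and the part of $(Qz)_x$ orthogonal to $w_x$ is at most $2\eta$ times its amplitude. Let $p(u)=u(1+u)^\ell$, where $\ell$ is the diameter of $\Gamma$. By (\ref{cone}) every amplitude of $p(Q)z$ is at least $c_\Gamma|z|$. Hence $\K$ contains a ball of radius $c_\Gamma|z|$ around $p(Q)z$.

A matrix that preserves a closed convex pointed cone with nonempty interior has an eigenvector in that cone whose eigenvalue is the spectral radius~\cite{bp}. Let $\phi$ be such a unit vector for $Q$. Apply (\ref{cone}) to $\phi$. Summing the amplitudes over $x$ gives the bound on $r_0$, and the claims on $\phi$ follow from the previous paragraph. They imply that $\phi\cdot z\ge c_\Gamma|z|$ on $\K$.

Let $\psi\perp\phi$ be a unit eigenvector with eigenvalue $u\ge0$, and let $h$ be the largest number with $\phi+h\psi\in\K$. The last inequality gives $h\le1/c_\Gamma$. Applying $p(Q)/p(r_0)$ shows that $\K$ contains a ball of radius $c_\Gamma$ around $\phi+h(p(u)/p(r_0))\psi$. By maximality, $hp(u)/p(r_0)+c_\Gamma\le h$. Since $p(u)/p(r_0)\ge(u/r_0)^{\ell+1}$, the gap follows. \qed
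\end{pf}

The largest eigenvalue of $\bar J$ is thus close to $D/P$. It competes with the term $-1$ in the drift, which comes from the player's own weight in his outcome. This is the origin of the threshold $2^M=D$.

\begin{pf*}{Proof of Theorem~\ref{onset}.}
Let $t\ge M$ and suppose that $\tau>t-M$. Then $m(t)-y(t-M)\lesssim\beta$ and $y(t)-y(t-M)\lesssim\beta$. Given $\F_{t-M}$, all actions of rounds $t-M,\dots,t$ agree with the fair coins, except with probability $\lesssim\beta^{1/3}$. Hence
\[
\E[f(t)|\F_{t-M}]=(\bar J-1)y(t)+e(t),\qquad e(t)\lesssim\beta^{2/3}.
\]
Put $d(t)=f(t)-f^0(t)-\E[f(t)|\F_{t-M}]$ if $\tau>t-M$, and $d(t)=0$ otherwise. Then $\E[d(t)|\F_{t-M}]=0$, $d(t)\lesssim1$ and $\E|d(t)|^2\lesssim\beta^{1/3}$. For a unit eigenvector $\psi$ of $1+\beta(\bar J-1)$, with eigenvalue $q_\psi$, and for $M\le t\le\tau$, we obtain
\begin{equation}
\psi\cdot y(t)=q_\psi^{t-M}\,\psi\cdot y(M)+\beta\sum_{s=M}^{t-1}q_\psi^{t-1-s}\,\psi\cdot(f^0+d+e)(s),
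\label{lin}
\end{equation}
with $y(M)\lesssim\beta$. Along each residue class modulo $M+1$, the terms $f^0+d$ are martingale differences. By Azuma's inequality, for fixed $t$, $\psi$ and $u\ge1$, their contribution to (\ref{lin}) is
\begin{equation}
\lesssim u\beta\Big(\sum_{s<t}q_\psi^{2s}\Big)^{1/2}\quad\text{except with probability }2(M+1)e^{-u^2}.
\label{az}
\end{equation}

In case (a), Lemmas~\ref{blocks} and~\ref{spec} give $0<q_\psi\le1-c_\varepsilon\beta$ for all $\psi$, with $c_\varepsilon>0$. Take $u=T^{1/10}$ and a union bound over an eigenbasis and over $t\le\exp(T^{1/6})$. Whp $y(t)\lesssim\beta^{2/5}$ for all such $t\le\tau$. This is below $\beta^{1/3}$, so $\tau>\exp(T^{1/6})$.

Suppose next that $P\le D$, that $\eta\le1/10$, and that $r=\Delta r_0/P-1$ is bounded below by a positive constant. This holds in case (b), and also in the setting of Theorem~\ref{order}, where $r\ge1$. Put $q=q_\phi=1+\beta r$. We claim that, for any deterministic $t$ with $q^t\ge T^{1/10}$,
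\begin{equation}
\text{whp either }\tau<t\ \text{ or }\ |\phi\cdot y(t)|\ge q^t\beta^{1/2}/(2n).
\label{seed}
\end{equation}
Let $\zeta(s)=\phi\cdot f^0(s)$ and $Z=\beta\sum_{s=M}^{t-1}q^{-1-s}\zeta(s)$. By (\ref{lin}), and Chebyshev's inequality for the terms $d$, whp $q^{-t}\phi\cdot y(t)-Z\lesssim\beta^{2/3}$ if $\tau\ge t$.

The variables $\zeta(s)$ are centred, uncorrelated and $M$-dependent. Each is a linear combination of the $N$ coins of round $s$. Its coefficients depend on earlier coins, and their sum has mean $(D-1)\phi\cdot\bar\xi$. By the Cauchy--Schwarz inequality and Lemma~\ref{spec},
\[
\E\zeta(s)^2\ge(D-1)^2(\phi\cdot\bar\xi)^2/N\ge c_\Gamma,\qquad\text{so that}\qquad\E Z^2\ge c_\Gamma\beta/D .
\]
If a sum of centred $M$-dependent variables $Y_s$ has variance one, its distribution function differs from the standard normal one by at most $75(10M+1)^2\sum_s\E|Y_s|^3$~\cite[Theorem 2.6]{cs}. For the normalized $Z$ this bound is $\lesssim\beta^{1/2}$. So whp $|Z|\ge\beta^{1/2}/n$, which proves (\ref{seed}).

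For (b), let $t=O(T\log T)$ be the first time at which $q^t\ge T$. The second alternative in (\ref{seed}) is impossible for $t\le\tau$, so whp $\tau<t$. \qed
\end{pf*}

Until Theorem~\ref{order} is proved we work under its hypotheses, with $C_0$ large. The small parameter is
\[
\delta=P\lambda/\Delta,\qquad\text{which satisfies}\qquad P/\sqrt\Delta\le\delta\le1/(C_0MP).
\]

\begin{lem}\label{start}
There is a deterministic time $t_1\le\frac12T\log T$ for which the following holds whp. We have $\tau>t_1$, and for one choice of the sign, common to all sites,
\[
\|\pm y(t_1)-b_x\bar\xi\|_x\le C\delta b_x .
\]
Here the $b_x$ are positive and $\F_{t_1}$-measurable, $\beta^{2/5}\lesssim b_x\lesssim\beta^{2/5}$, and $b_x\le2\sum_{x'\sim x}b_{x'}$.
\end{lem}

\begin{pf}
Let $t_1$ be the first time at which $q^{t_1}\ge T^{1/10}$. The derivation of (\ref{lin}) and (\ref{az}) used only (\ref{reg}). With $u=\log T$ they give, whp, $\psi\cdot y(t)\lesssim\beta^{1/2}\max(q_\psi,1)^t$ for all $\psi$ in an eigenbasis and all $t\le\min(t_1,\tau)$. This is $\lesssim\beta^{2/5}$, so $\tau>t_1$.

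For $\psi\perp\phi$ we have $q_\psi\le1+(1-\gamma)\beta r$, and so $\psi\cdot y(t_1)\lesssim\beta^{2/5+\gamma/10}$. On the other hand $\beta^{2/5}\lesssim|\phi\cdot y(t_1)|$ by (\ref{seed}). Thus $y(t_1)$ is a multiple of $\phi$, up to a relative error $\lesssim\beta^{\gamma/10}$. Take $b_x=|\phi\cdot y(t_1)|\,\alpha_x/|\bar\xi_x|$, and use (\ref{tab1}) and Lemmas~\ref{blocks} and~\ref{spec}. \qed
\end{pf}

Reversing all actions, symbols and scores, and replacing $\xi_i(\mu)$ by $\xi_i(-\mu)$, preserves the rules, the means $\bar\xi_i$ and the bounds (\ref{tab1}), (\ref{tab2}). We may therefore assume that the sign in Lemma~\ref{start} is $+$. We denote by $\oplus$ the history made of $M$ symbols $+$. The next lemma carries the game through the whole nonlinear stage.

\begin{lem}\label{grow}
Whp $\av{v(t)}_x\ge0.95$ for all $x$ and all $T\log T\le t\le T^2$.
\end{lem}

\begin{pf}
Put $g_i=\sum_{j\sim i}v_j$ and $\theta_i(t)=\E[\sigma_i(t)|\F_t]$. For $t\ge t_1$, their counterparts for a whole site, and the corresponding law of the histories, are
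\[
\bar g_x=\Delta\sum_{x'\sim x}\av{v}_{x'},\qquad\bar\theta_x=\erf\frac{\bar g_x}{\sqrt{2D}},\qquad\pi_x(t;\mu)=\prod_{l=1}^M\frac{1+\bar\theta_x(t-l)\mu_l}{2}.
\]
We set $\bar\theta_x=0$ before $t_1$. Let $B_x(t_1)$ be the uniform measure on histories with the mass $b_x$ of Lemma~\ref{start}, and let
\[
B_x(t+1)=B_x(t)+\beta\,\bar g_x(t)\,\pi_x(t).
\]
Write $b_x(t)$ for the total mass of $B_x(t)$, and put $c_x=\min(b_x,1)$ and $S_x=\sum_{x'\sim x}c_{x'}$. For a function $h$ and a measure $B$ on histories, let $h[B]=\sum_\mu h(\mu)B(\mu)$. For $i\in x$ define a remainder $R_i$ by
\[
y_i=\xi_i[B_x]+X_i+R_i,\qquad X(t)=\beta\sum_{s=t_1}^{t-1}\big(f(s)-\E[f(s)|\F_s]\big).
\]
Its increments are
\begin{equation}
R_i(t+1)-R_i(t)=\beta\bar g_x\big(\xi_i(\mu_i)-\xi_i[\pi_x]\big)+\beta\xi_i(\mu_i)(g_i-\bar g_x)-\beta m_i .
\label{incr}
\end{equation}
In $M$ rounds, each of $m$, $R$ and $b_x$ changes by $\lesssim\beta$.

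\emph{Two concentration bounds.} By Azuma's inequality, whp
\begin{equation}
X_i(t)\lesssim\beta\sqrt{t-t_1}\qquad\text{for all $i$ and }t_1\le t\le T^2 .
\label{mart}
\end{equation}
Next let $h_i(\mu)$ be one of three $\F_{t-M}$-measurable functions: the indicator of $\mu=\oplus$, or $m_i(t-M)\xi_i(\mu)$, or, if $t\ge t_1+M$, $R_i(t-M)\xi_i(\mu)$. Put $H_i=\max_\mu|h_i(\mu)|$.

Fix a round $s\in[t-M,t)$ and a word of symbols for the rounds $s+1,\dots,t-1$. Let $\omega_i$ be half the change of $h_i$ when the symbol of round $s$ goes from $-$ to $+$, the earlier symbols being those that $i$ really saw and the later ones being given by the word. Then $\omega$ is $\F_s$-measurable and $|\omega_i|\le H_i$. Each action of round $s$ enters only $D+1$ symbols. The bounded differences inequality~\cite{mcd} therefore gives
\[
|\av{\omega(\sigma(s)-\theta(s))}_x|\le\|\omega\|_x/\Delta,
\]
except with probability $2\exp(-n/(2\Delta^2(D+1)^2))\le2e^{-c\sqrt n}$. By (\ref{reg}), whp this holds for all these choices and all $t\le T^2$.

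Now replace the real symbols in $\av{h(\mu(t))}_x$ one at a time, starting from the latest, by an average over independent signs of means $\bar\theta_x(s)$. The change made at round $s$ is a convex combination, over words, of the numbers $\av{\omega(\sigma(s)-\bar\theta_x(s))}_x$. Hence
\begin{equation}
\big|\av{h(\mu(t))-h[\pi_x(t)]}_x\big|\le\|H\|_x\sum_{s=t-M}^{t-1}\Big(\frac1\Delta+\|\theta(s)-\bar\theta_x(s)\|_x\Big).
\label{samp}
\end{equation}

The rest of the proof is deterministic. With $\kappa=1/(100P)$, we show by induction on $t\in[t_1,T^2]$ that at every site
\begin{align*}
&\text{(I)}&&\|R\|_x\le\kappa b_x,\\
&\text{(II)}&&c_x\le4PS_x,\\
&\text{(III)}&&\av{v}_x\ge c_x/(4P)\quad\text{and}\quad\|m\|_x\le2c_x .
\end{align*}
Lemma~\ref{start} gives (I) and (II) at $t_1$, the former even with $\kappa/2$ in place of $\kappa$.

\emph{Consequences of (II) and (III).} At any time when these hold, (\ref{exp}) and $P\le\lambda$ give
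\begin{equation}
\frac{\Delta S_x}{4P}\le\bar g_x\le2\Delta S_x,\qquad\|g-\bar g_x\|_x\le2\lambda S_x\le8\delta\bar g_x,\qquad\|m\|_x\le32\delta\bar g_x .
\label{field}
\end{equation}
In particular $\bar g_x>0$, $\bar\theta_x\ge0$, and $b_x$ increases. Thus $\beta^{2/5}\lesssim b_x$ as long as the induction runs, and errors $\lesssim\beta$ are smaller than $\delta\kappa b_x$.

Put $u=\bar g_x/\sqrt D$ and $W_i=\sum_{j\sim i}v_j^2$. We claim that for $i\in x$
\begin{equation}
|\theta_i-\bar\theta_x|\le C\Big(\frac{|g_i-\bar g_x|}{\bar g_x}+\frac1{\sqrt D}+e^{-cu^2}\frac{W_i}{D}\Big).
\label{point}
\end{equation}
This is trivial if $|g_i-\bar g_x|>\bar g_x/2$, so assume the contrary. Given $\F_t$, the field $F_i$ is a sum of $D+1$ independent signs, with mean $g_i-v_i$ and variance $V\in[D-W_i,D+1]$. If $W_i\ge D/2$, use that both $\theta_i$ and $\bar\theta_x$ are within $Ce^{-cu^2}$ of one, the first by Hoeffding's inequality. If $W_i<D/2$, the Berry--Esseen theorem gives $\theta_i=\erf(g_i/\sqrt{2V})+O(D^{-1/2})$. Replace $V$ by $D$ and then $g_i$ by $\bar g_x$. The argument $z$ of $\erf$ stays comparable with $u$, and $z\erf'(z)\le Ce^{-cu^2}$. This proves (\ref{point}).

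Since $\|W\|_x\le2\Delta S_x\le8Pu\sqrt D$, we get $\|\theta-\bar\theta_x\|_x\le C\delta$. The same bound holds in the $M$ rounds before $t_1$, where $\theta_i\lesssim\beta^{1/3}$. So if (II) and (III) hold at all times in $[t_1,t)$, then (\ref{samp}) becomes
\begin{equation}
\big|\av{h(\mu(t))-h[\pi_x(t)]}_x\big|\le CM\delta\|H\|_x .
\label{samp2}
\end{equation}

\emph{Proof of (III).} Assume (I) at time $t$, and (I)--(III) on $[t_1,t)$. Let $b_*=\min_xb_x(t_1)$. By (\ref{field}) all earlier $\bar g_x$ are at least $b_*$, so $b_x(t)\ge b_*(1+\beta(t-t_1))$. Then (\ref{mart}) gives $X_i\lesssim\beta^{1/10}b_x$, and with (I) we have
\begin{equation}
\|y-\xi[B_x]\|_x\le2\kappa b_x .
\label{hebb}
\end{equation}
The measure $B_x$ is positive, so $|\xi_i[B_x]|\le b_x$, and $\|m\|_x\le2c_x$ follows.

Suppose first that $b_x\le1$. By (\ref{samp2}) for the second choice of $h$, and by (\ref{hebb}),
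\[
\av{v}_x\ge\av{\xi[\pi_x]\tanh\xi[B_x]}_x-(2\kappa+CM\delta)b_x .
\]
Expand $\xi[\pi_x]\tanh\xi[B_x]$ in products of table entries. The absolute values of the coefficients add up to at most $\tan b_x\le2b_x$. By (\ref{tab2}), the average over the site is within $2b_x/\Delta$ of the expectation $\E_\xi$ over a uniformly random table, with $\pi_x$ and $B_x$ held fixed. The slope of $\tanh$ exceeds $0.4$ on $[-1,1]$, so averaging first over the entry $\xi(\mu)$ gives
\[
\E_\xi\big[\xi(\mu)\tanh\xi[B_x]\big]\ge0.4\,B_x(\mu).
\]
Two product measures with nonnegative means $\theta_l$ and $\theta_l'$ have overlap $\prod_l(1+\theta_l\theta'_l)/2\ge1/P$. Now $\pi_x$ is such a measure and $B_x$ is a positive combination of such measures, so $\sum_\mu\pi_x(\mu)B_x(\mu)\ge b_x/P$. Altogether
\[
\av{v}_x\ge\Big(\frac{0.4}{P}-2\kappa-CM\delta-\frac2\Delta\Big)b_x\ge\frac{b_x}{4P}.
\]

Suppose now that $b_x>1$. At any earlier time with $b_x\ge0.1$, (II) and (\ref{field}) give $\bar g_x\ge\Delta/(160P^2)$. Since $\sqrt\Delta\ge\Delta/\lambda\ge C_0MP^2$, this means $u\ge cC_0M$, and hence $1-\bar\theta_x\le10^{-3}/M$. Therefore $\pi_x(s;\oplus)\ge0.999$ at every $s\le t$ with $b_x(s)\ge0.11$. It follows that $B_x(\oplus)\ge0.999(b_x-0.12)\ge0.87b_x$, and so $\xi_i(\oplus)\xi_i[B_x]\ge0.74b_x$ for every $i\in x$.

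By (\ref{hebb}) and $2\kappa\le0.01$, we get $\xi_i(\oplus)y_i\ge b_x/2$ for all but a fraction $0.002$ of the site. By (\ref{samp2}) for the first choice of $h$, we have $\mu_i=\oplus$ for all but a fraction $0.002$. Thus
\begin{equation}
\av{v}_x\ge\tanh(b_x/2)-0.01\qquad\text{if }b_x>1,
\label{sat}
\end{equation}
which exceeds $1/(4P)$. This proves (III) at time $t$.

\emph{Proof of (I).} Assume (I)--(III) up to time $t$. If $t<t_1+M$, then (I) holds at $t+1$ because $R$ has moved by $\lesssim\beta$ since $t_1$. Otherwise let $R'$ be the increment (\ref{incr}). Use (\ref{samp2}), with the third choice of $h$, for its first term, and (\ref{field}) for the other two. This gives
\[
\av{RR'}_x\le CM\delta\,\kappa b_x\,\beta\bar g_x,\qquad\|R'\|_x^2\le C(\beta\bar g_x)^2\le\delta\,\kappa b_x\,\beta\bar g_x .
\]
For large $C_0$ we have $CM\delta\le2\kappa$, and therefore
\[
\|R+R'\|_x^2\le\kappa^2b_x^2+CM\delta\,\kappa b_x\,\beta\bar g_x\le\kappa^2(b_x+\beta\bar g_x)^2 .
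\]
This is (I) at $t+1$.

\emph{Proof of (II).} If $b_{x'}(t+1)\ge1$ for some $x'\sim x$, then $S_x(t+1)\ge1$ and (II) is clear. Otherwise, by (\ref{field}), $S_x$ gains at least $\beta\Delta c_x/(4P)$ in this round, while $c_x$ gains at most $2\beta\Delta S_x$. The new value of $4PS_x-c_x$ is then at least
\[
(4P-2\beta\Delta)S_x-(1-\beta\Delta)c_x\ge\beta\Delta(4P-2)S_x\ge0 .
\]
The induction is complete.

By (\ref{field}), $b=\min_xb_x$ gains at least $\beta D\min(b,1)/(4P)$ per round. It exceeds $\beta$ at $t_1$, and $D/(4P)$ is large, so $b\ge4$ from round $T\log T$ on. The lemma now follows from (\ref{sat}). \qed
\end{pf}

Some players may by now have built up large scores for the wrong strategy, and they keep corrupting the histories around them. It remains to show that they are all corrected.

\begin{pf*}{Proof of Theorem~\ref{order}.}
Let $t_2=\lceil T\log T\rceil$, and let $E(t)$ be the set of players who play $-1$ at round $t$. By Lemma~\ref{grow} and Hoeffding's inequality, whp $E(t)$ contains at most a tenth of each site for all $t_2\le t\le T^2$. This is the first assertion. Also, whp nobody plays $-1$ up to round $T^2$ while $v_i\ge\tanh(2\log T)$, since each such event has conditional probability at most $T^{-4}$.

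Let $E^*(t)$ be the set of players with at least $D/4$ neighbours in $E(t)$. On a site $x$, the number of neighbours in $E(t)$ has mean at most $D/8$. By (\ref{exp}), its deviation from that mean has Euclidean norm at most $\lambda\sum_{x'\sim x}|E(t)\cap x'|^{1/2}$. Squaring and summing over $x$,
\begin{equation}
|E^*(t)|\le64(\lambda/\Delta)^2|E(t)|\le\frac{|E(t)|}{100(M+1)} .
\label{shrink}
\end{equation}

Call a round $t\in[t_2+M,T^2]$ \emph{disturbed} for $i$ if $i\in E^*(s)$ for some $s\in[t-M,t]$, and \emph{quiet} otherwise. Let $\nu_i$ be the number of disturbed rounds, and $\nu_i'$ the number of quiet rounds in which $i$ plays $-1$. Put $z_i=\xi_i(\oplus)y_i$. In a quiet round $\mu_i=\oplus$ and $F_i\ge D/2-1\ge D/4$, so $v_i=\tanh z_i$ and $z_i$ gains at least $\beta D/4$. In any round $z_i$ loses at most $2\beta D$.

In the rounds counted by $\nu'_i$ we have $z_i<2\log T$. So $\min(z_i,1+2\log T)$ gains at least $\beta D/4$ in each of them, and it decreases only in disturbed rounds. It starts above $-2\beta D(t_2+M)$. Hence $\nu'_i\le8\nu_i+CT\log T$. On the other hand, by (\ref{shrink}),
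\[
\sum_i\nu_i\le(M+1)\sum_{t_2\le t\le T^2}|E^*(t)|\le\frac1{100}\Big(MN+\sum_i(\nu_i+\nu'_i)\Big).
\]
Together these bounds give $\sum_i(\nu_i+\nu_i')\lesssim T$.

Two things follow for $T^2/2\le t\le T^2$. First, $z_i(t)\ge\beta Dt/8\ge T$ for every player. Second, $E(t)$ is nonempty in only $\lesssim T$ of these rounds, so it is empty in $M+1$ consecutive ones. Hence whp, by round $T^2$, the game enters a state in which all histories equal $\oplus$ and all $z_i\ge T$.

From the first such state, as long as everybody plays $+1$, the histories stay fixed and each $z_i$ gains $\beta(D-1)$ per round. The conditional probability that anybody ever plays $-1$ again is therefore at most $N\sum_{s\ge0}e^{-2T-2\beta s}$, which tends to zero. \qed
\end{pf*}

On the square lattice with one player per site there is no expansion to rely on. Order can nevertheless survive in rare regions whose players ignore their histories, because there the dynamics is monotone.

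\begin{pf*}{Proof of Proposition~\ref{square}.}
By the ergodic theorem it suffices to show that the player at the origin wins every round with positive probability. Use the same change of variables, and consider the box $\{-3,\dots,3\}^2$. For any $t_0$, with positive probability all tables in the box are identically $+1$, and all players in the box or adjacent to it play $+1$ in the first $t_0$ rounds. Condition on this event. In the box we then have
\[
v_i=\tanh y_i,\qquad y_i(t)=\beta\Big(\sum_{j\sim i}L_j(t)-L_i(t)\Big),\qquad L_j(t)=\sum_{s<t}a_j(s).
\]

Compare the game with a second process, with sums $L'_j$, driven by the same $U_i(t)$. In it the four corners and all outside players play $-1$ from $t_0$ on, and the others follow the rule just displayed. Then $L\ge L'$ at all times, by induction. Indeed $L_i-L_i'$ is even. If it is positive, it cannot become negative in one round. If it is zero, then either $a_i'=-1$ is imposed, or $y_i\ge y'_i$ and hence $a_i\ge a_i'$. So it is enough to show that, with positive probability, the origin and its neighbours play $+1$ forever in the second process.

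Call \emph{core} the $25$ interior players and the midpoints of the four sides. The other players of the box, corners excepted, form eight pairs $(i,j)$, with $i$ next to a corner and $j$ next to a midpoint. Force the core to play $+1$. The pairs then evolve independently, with
\[
y'_i(t+1)-y'_i(t)=\beta(a'_j-a'_i-1),\qquad y'_i+y'_j=6\beta t_0 .
\]
So $y'_i$ is an irreducible Markov chain on $\beta\mathbb{Z}$ with bounded steps. Its drift tends to $\beta$ at $-\infty$, and is at most $-\beta\tanh1$ on $[1,\infty)$ whatever $t_0$ is. The chain is therefore positive recurrent, and its stationary law has an exponential upper tail, uniformly in $t_0$. It follows that the time average $p$ of $a'_j$ tends to one as $t_0\to\infty$, and that the time average of $a'_i$ is $p-1$.

Fix $t_0$ so that $p>1/2$. The midpoints and the four corners of the interior have average field $2p-1$, and the other core players have a larger one. So almost surely all core scores grow linearly. Given the evolution of the pairs, the probability that every core player would always have chosen $+1$ without being forced is a convergent product of positive factors. It is thus positive, and on that event the forced process coincides with the second process. \qed
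\end{pf*}

These results confirm one half of the picture drawn in~\cite{lmg} and change the other. In the state reached in Theorem~\ref{order} each player sees one history and uses the strategy $s_i=\xi_i(\oplus)$. The couplings have become $J_{ij}=\xi_i(\oplus)\xi_j(\oplus)$. They take the values $\pm1$ seen in the simulations, and they are unfrustrated, as in a Mattis model~\cite{mattis}. The players do not get there by thermal equilibration, however. The theorem applies with $D$ and $M$ fixed while $T\to\infty$, so on these networks there is no size-independent temperature above which the game stays disordered. On the square lattice no finite temperature removes all permanent winners, although the density given by our proof is far too small to be seen numerically.

Several questions remain open. For $2^M$ between about $D^{1/4}$ and $D$ we have shown that coin tossing breaks down, but not what replaces it. We expect complete order up to $2^M=D$ for random links. The loss in the exponent comes from treating the fluctuations of the local fields in (\ref{field}) as if an adversary chose them. We have also not proved complete order at a temperature independent of the population size, or for two independently drawn strategies, where the random fields discussed in~\cite{lmg} act from the first round.

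\end{document}
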